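# Belief Injection as a Hidden Trust Region Solver: The Slow Flow of Riemannian Lyapunov Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two optimizers in the Riemannian Lyapunov Framework of Wang, Patil and Dixon add a *belief term* to their direction field: the normalized difference between the gradient and its moving average. We ask which flow they follow as the step size tends to zero with the momentum parameters fixed. For smooth momentum methods, the Hessian enters only through corrections that vanish with the step size. We prove that with belief injection it enters at leading order. On an explicit window, the limiting velocity is the direction of least curvature in a ball around the nominal direction. The optimizer thus follows a Levenberg–Marquardt flow with self-tuned damping, using one gradient per step and no inner loop.

The result holds for nonconvex $C^2$ objectives, and both constants defining the window are optimal. We also find the exact threshold for normal attraction, which the lifting parameter $\eta$ enlarges by the factor $(2-\eta)/\eta$. On strongly convex objectives, with the normalized gradient as nominal direction, the flow attains the optimal worst case tradeoff between gradient alignment and Newton alignment.

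## 1 Introduction

A standard way to understand an optimizer is to fix its momentum parameters and let the step size $h$ tend to zero. Heavy ball and Nesterov momentum then reduce to a rescaled gradient flow [2], while Adam and RMSProp reduce to a sign flow [3]. Cattaneo and Shigida [4] treat general smooth updates with rapidly decaying memory and show that memory changes the update direction by $O(h)$. For smooth momentum methods, the Hessian first appears in that correction.

Wang, Patil and Dixon [1] describe this separation of time scales through a Normally Attracting Invariant Manifold (NAIM): the velocity contracts onto the graph of a direction field, and the parameters drift along it. Their analysis assumes a Lipschitz field. However, their algorithms RLO and RLO-Lifted contain the term
$$\lambda\,\frac{g_k-m_k}{\|g_k-m_k\|},$$
where $g_k$ is the gradient and $m_k$ is its moving average. Along a slow trajectory $g_k-m_k=O(h)$, so the entire drift takes place at the singularity of this term. The term keeps its length, and the direction field does not determine where it points.

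We answer the resulting question: *What is the slow flow of an optimizer with belief injection?* Our contributions are as follows.

**(i) The Least Curvature Principle:** If $s$ is the nominal direction and $H$ is the Hessian, the optimizer selects the minimizer of $d^\top Hd$ over $\|d-s\|\le\lambda$. We bound the optimality gap of every limit curve and prove exact selection on a window with optimal constants.

**(ii) The Attraction Threshold:** We determine when the corresponding graph is normally attracting and prove that the iterates stay in a tube of width $O(h)$ around it.

**(iii) Newton Behavior from a First Order Method:** The flow satisfies inexact Newton estimates that are independent of dimension and conditioning. No direction computed from the current gradient alone satisfies them.

## 2 Related Work

The closest results on small step limits are [2–4]. The general theorem of [4] needs bounded derivatives of the update, and we show that its conclusion fails for belief injection. Hessian dependent dynamics are known to arise from first order schemes in a different scaling, where the memory spans order $1/h$ steps and survives as a state variable [5, 6]. Levenberg–Marquardt flows have also been designed directly [7]. Here the memory length is fixed, and the flow emerges from an existing algorithm.

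The difference $g_k-m_k$ is used in AdaBelief [8]. Combining its direction with the sign of $m_k$ resembles Levant's twisting controller [9]. Sliding mode theory determines the velocity on a discontinuity surface by tangency [10]. Tangency gives no information here, because the memory follows the gradient whatever the velocity is.

The fast subsystem turns out to be Frank–Wolfe with averaged gradients [11], applied to a trust region subproblem [12]. Balashov, Polyak and Tremba [13] prove convergence of the full step method without averaging, under a condition of the form (W1) below with $\beta=0$. O'Donoghue [14] obtains safe weights and cycles for constant equal weights, convex problems and Lipschitz oracles. We need unequal weights, indefinite and moving Hessians, and a discontinuous oracle.

Our proof combines a multiplier in the spirit of Zames and Falb [15] with a weak limit argument modeled on compensated compactness [16]. The local tracking step is standard singular perturbation theory [17].

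## 3 Geometric Setup and Problem Formulation

We work in Euclidean $\mathbb R^n$, as do the concrete algorithms of [1]. Fix $\beta_1\in[0,1]$, $\beta\in[0,1)$, $\eta\in(0,1]$ and $\lambda>0$. The parameters $\beta$ and $\lambda$ are called $\beta_2$ and $\lambda_b$ in [1]. Put
$$\rho=1-\eta,\qquad q=\frac{1-\beta}{1+\beta}.$$

### 3.1 The Optimizer with Belief Injection

**Algorithm 1.** Given a nominal field $S:\mathbb R^n\to\mathbb R^n$ and a stabilizer $\epsilon\ge0$, repeat:

1. $g_k=\nabla f(\theta_k)$, $\ \Delta_k=g_k-m_k$, $\ c_k=\beta_1m_k+(1-\beta_1)g_k$.
2. $s_k=S(c_k)$, $\ e_k=\Delta_k/(\|\Delta_k\|+\epsilon)$, $\ d_k=s_k+\lambda e_k$.
3. $v_{k+1}=\rho v_k+\eta d_k$, $\ \theta_{k+1}=\theta_k-hv_{k+1}$.
4. $m_{k+1}=\beta m_k+(1-\beta)g_k$.

If $\epsilon=0$ and $\Delta_k=0$, then $e_k$ may be any vector of norm at most one.

RLO [1, Algorithm 2] is the case $S=\operatorname{sign}$, $\eta=1$. RLO-Lifted [1, Algorithm 4] has $\epsilon=0$ and takes for $S$ a normalized hyperbolic tangent.

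**Assumption 3.1.** Throughout, $f\in C^2(\mathbb R^n)$ and $S$ is bounded. As $h\to0$, the initial data $(\theta_0,m_0,v_0)$ stay bounded and $\epsilon=o(h)$.

The velocities are uniformly bounded. Hence the piecewise linear curves through $(kh,\theta_k)$ have locally uniform subsequential limits as $h\to0$. We call these Lipschitz curves *limit curves*.

A point $\theta$ is *regular* if $S$ is continuous near $\nabla f(\theta)$. We write
$$H=\nabla^2f(\theta),\qquad s=S(\nabla f(\theta)),\qquad \mathcal B=\{x:\|x-s\|\le\lambda\}.$$

### 3.2 The Fiber as a Fast Dynamical System

Magnify the singularity by setting
$$u_k=\frac{(1-\beta)\Delta_k}{h}=\frac{m_{k+1}-m_k}{h}.$$
Let $H_k$ be the average Hessian on the segment $[\theta_k,\theta_{k+1}]$. Since $\Delta_{k+1}=\beta\Delta_k+g_{k+1}-g_k$, we have
$$u_{k+1}=\beta u_k-(1-\beta)H_kv_{k+1}.\tag{1}$$
Freezing $\theta$ gives the *fiber map* $F_\theta(u,v)=(u^+,v^+)$, where
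$$v^+=\rho v+\eta\Big(s+\lambda\frac u{\|u\|}\Big),\qquad u^+=\beta u-(1-\beta)Hv^+.\tag{2}$$

The step size has disappeared. The vector $u$ averages negative gradients of $\frac12v^\top Hv$, and $s+\lambda u/\|u\|$ maximizes $\langle u,\cdot\rangle$ over $\mathcal B$. Thus (2) is a Frank–Wolfe iteration whose step length is the lifting parameter.

## 4 The Least Curvature Framework

### 4.1 The Trust Region Direction

A *trust region pair* at a regular point is a pair $(d^\star,\nu)$ with $\nu>0$ and
$$H+\nu I\succ0,\qquad d^\star=\nu(H+\nu I)^{-1}s,\qquad \|d^\star-s\|=\lambda.\tag{3}$$
These are the classical optimality conditions [12]. Since $Hd^\star=\nu(s-d^\star)$, every $x$ satisfies
$$\langle Hd^\star,x-d^\star\rangle=\frac\nu2\big(\|x-d^\star\|^2+\lambda^2-\|x-s\|^2\big).\tag{4}$$
Expanding $x^\top Hx$ around $d^\star$ now shows that $d^\star$ is its unique minimizer on $\mathcal B$. Also $\nu=\|Hd^\star\|/\lambda$, so the pair is unique.

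Define the *effective curvature*
$$\chi=\max\{q\operatorname{eig}_{\max}(H),\,-\operatorname{eig}_{\min}(H)\}\ge0.$$
Positive curvature is discounted by $q$, which equals $1/199$ at the default $\beta=0.99$ of [1].

**Definition 4.1.** The *window* $\mathcal W$ consists of the regular points at which at least one of the following holds:

- **(W1)** $\min_{x\in\mathcal B}\|Hx\|>\lambda\chi$.
- **(W2)** A trust region pair exists and $\nu>2\chi$.

A pair also exists under (W1). A minimizer $d$ of $x^\top Hx$ on $\mathcal B$ then has $Hd\ne0$, so it lies on the boundary and $Hd=\nu(s-d)$ with $\nu=\|Hd\|/\lambda>\chi$.

### 4.2 The Slow Flow

**Theorem 4.2.** Let $\theta(t)$ be any limit curve and put $d=-\dot\theta$.

**Exact Flow.** For almost every $t$ with $\theta(t)\in\mathcal W$,
$$\dot\theta=-d^\star(\theta)=-\nu\,(\nabla^2f(\theta)+\nu I)^{-1}S(\nabla f(\theta)).\tag{5}$$

**Gap Bound.** For almost every $t$ at which $\theta(t)$ is regular, $d\in\mathcal B$ and
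$$\max_{x\in\mathcal B}\langle Hd,d-x\rangle\le\chi\big(\lambda^2-\|d-s\|^2\big).\tag{6}$$

**Switching Surfaces.** Suppose $\eta=1$, $\beta_1\le\beta$, and $S(c)\in\partial K(c)$ for a convex $K:\mathbb R^n\to\mathbb R$. Put $D=\lambda+\sup\|S\|$ and $\mathcal B_K=\partial K(\nabla f(\theta))+\{x:\|x\|\le\lambda\}$. For almost every $t$, regular or not, $d\in\mathcal B_K$ and
$$\max_{x\in\mathcal B_K}\langle Hd,d-x\rangle\le\chi\big(D^2-\|d\|^2\big).\tag{7}$$

The proof is in Appendix A. The last part covers the sign field, with $K=\|\cdot\|_1$.

For convex $f$ the principle holds approximately even outside the window. If $x^\star$ minimizes $x^\top Hx$ on $\mathcal B$, then $\langle Hx^\star,d-x^\star\rangle\ge0$, and (6) gives
$$(d-x^\star)^\top H(d-x^\star)\le q\lambda^2\|H\|.$$

If $0\prec\mu I\preceq H\preceq LI$, then (W1) holds whenever
$$\frac L\mu<\frac{1+\beta}{1-\beta}\cdot\frac{\|s\|-\lambda}{\lambda}.\tag{8}$$
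Section 6 shows that this threshold is sharp.

### 4.3 Normal Attraction and the Thick Tube

The point $z^\star(\theta)=(-Hd^\star,d^\star)$ is fixed by $F_\theta$, and its graph plays the role of the NAIM. Let $P$ be the orthogonal projector onto $(Hd^\star)^\perp$, and set
$$\ell=\operatorname{eig}_{\max}(PHP),\qquad \Gamma=\frac{1+\beta}{1-\beta}\cdot\frac{2-\eta}{\eta}.$$

**Theorem 4.3.** Let $\epsilon=0$ and let $\nabla^2f$ be locally Lipschitz. Let $\mathcal U$ be the set of points $\theta$ at which a trust region pair exists and $S$ is Lipschitz near $\nabla f(\theta)$.

**Attraction Threshold.** For $\theta\in\mathcal U$, the Jacobian of $F_\theta$ at $z^\star(\theta)$ has spectral radius below one if $\ell<\Gamma\nu$. It has an eigenvalue below $-1$ if $\ell>\Gamma\nu$.

**Thick Tube.** Let $\vartheta:[0,T]\to\mathcal U$ solve (5), with $\ell<\Gamma\nu$ along it and $\vartheta(0)=\theta_0\in\mathcal W$. For any fixed $m_0,v_0$ there is a constant $C$ such that, for all small $h$,
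$$
\begin{aligned}
\|\theta_k-\vartheta(kh)\|&\le Ch\log(1/h) &&\text{for }0\le k\le T/h,\\
\|v_k-d^\star(\theta_k)\|&\le Ch &&\text{for }C\log(1/h)\le k\le T/h.
\end{aligned}
$$

The proof is in Appendix B. The window condition is needed only at the starting point. After capture, tracking continues up to the exact linear threshold.

The theorem also gives lifting a quantitative role. Choosing $\eta=1-\beta$ in place of $\eta=1$ squares the admissible ratio $\ell/\nu$ of curvature to damping.

## 5 Unification of Gradient and Newton Directions

Gradient descent aligns $d$ with the gradient $g$, while Newton's method aligns $Hd$ with $g$. Belief injection interpolates between the two optimally.

**Theorem 5.1.** Let $0\prec\mu I\preceq\nabla^2f\preceq LI$, let $S(c)=c/\|c\|$ with $S(0)=0$, and suppose
$$0<\lambda<1,\qquad \frac{1+\beta}{1-\beta}>\frac{\lambda}{1-\lambda}\cdot\frac L\mu.$$
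Every limit curve reaches the minimizer at a finite time $T_\star$ and solves (5) before that time. Write $g(t)=\nabla f(\theta(t))$.

**Alignment.** On $[0,T_\star)$,
$$\cos\angle(d^\star,g)\ge\sqrt{1-\lambda^2},\qquad \cos\angle(Hd^\star,g)\ge\lambda.$$

**Newton Path.** On $[0,T_\star]$ the curve $g$ has length at most $\|g(0)\|/\lambda$. It stays within $\frac12\sqrt{\lambda^{-2}-1}\,\|g(0)\|$ of the segment from $g(0)$ to $0$, which is the gradient curve of the Newton flow.

**Optimality.** For every $\delta>0$ there are a dimension $n$, a matrix $H\succ0$ and a vector $g\neq0$ such that every $d\ne0$ satisfies
$$\cos^2\angle(d,g)+\cos^2\angle(Hd,g)\le1+\delta.$$

The proof is in Appendix C. The second alignment bound says that a multiple of $d^\star$ solves the Newton equation with relative residual at most $\sqrt{1-\lambda^2}$. By the last part, no rule can improve either alignment bound while keeping the other, uniformly in dimension and conditioning, even with access to $H$.

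For comparison, let $n\ge2$ and let $d\ne0$ be chosen from $g$ alone. As $H\succ0$ varies, $Hd$ fills the half space $\{y:\langle y,d\rangle>0\}$, whose closure contains a unit vector orthogonal to $g$. No positive Newton alignment can therefore be guaranteed. Likewise, at $\lambda=0$ the gradient curve can have length arbitrarily close to $\sqrt n\,\|g(0)\|$ (Appendix C).

## 6 Mechanism Diagnostics

We test the limits of the theory on exactly solvable examples with $\epsilon=0$. The proofs are in Appendix D.

**Proposition 6.1 (Optimal constants).** Let $S=\operatorname{sign}$, and let $\beta_1,\beta$ be arbitrary.

**(a)** Let $n=2$, $\eta=1$ and $0<\lambda<\sqrt2$. If $0<\mu\le L$ satisfy the strict reverse of (8) with $\|s\|=\sqrt2$, then a quadratic with spectrum $\{\mu,L\}$ has a limit curve that violates (5) on an interval of regular points. The constant $1$ in (W1) cannot be lowered.

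**(b)** For every $\eta$, the constant $2$ in (W2) cannot be lowered.

When $H\succ0$ and $\|s\|<\lambda$, the direction of least curvature is zero. The optimizer can then stop making progress at a noncritical point.

**Proposition 6.2 (A persistent error floor).** Let $f(\theta)=\theta^2/2$ on $\mathbb R$ and $S(c)=\tanh(\gamma c)$ with $\gamma>0$. Suppose $\lambda<3$ and $\beta+\rho+2\beta\rho>1$. For all small $h$, Algorithm 1 has a locally attracting orbit of period three on which
$$\theta_k=\gamma^{-1}\operatorname{artanh}(\lambda/3)+O(h).$$

The unnormalized tanh field and the values $\beta=0.99$, $\eta=0.7$, $\lambda=0.2$ used in the diagnostics of [1] meet these conditions, with weight decay omitted as in its pseudocode. Hence the $O(h)$ ultimate bound of [1, Theorem 3.1], which assumes an aligned Lipschitz field, does not extend to that algorithm.

## 7 Limitation and Future Directions

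The results concern exact gradients. Noise much larger than $h$ dominates $g_k-m_k$, and the default ratio $\lambda/\|s\|$ is small for the normalized fields of [1]. We therefore do not claim to explain its benchmark results. Theorem 5.1 describes the geometry of the path and gives no improvement in iteration complexity.

The constants of the window are optimal as uniform constants, but the window need not be maximal for an individual Hessian or for $\eta<1$. We do not know whether $\ell<\Gamma\nu$ implies global attraction in the fiber when $H\succeq0$ and $\eta=1$.

## 8 Conclusion

Belief injection turns the fast dynamics of a first order optimizer into a solver for a trust region problem. The belief weight is the radius, the lifting parameter is the solver's step length, and the two memory lengths determine how much curvature it can invert. Within the window, the slow flow is the Levenberg–Marquardt flow (5).

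## Appendix A: Proof of Theorem 4.2

Work along a sequence $h\to0$ that produces the limit curve. Fix a compact interval $I\subset(0,\infty)$ and $T>\max I$. For a sequence $a_k$, write $a^h(t)=a_{\lfloor t/h\rfloor}$. Set $d^h$ and $d$ to zero outside $[0,T]$, and evaluate $H,\chi,\mathcal B$ at $\theta(t)$.

### A.1 Weak Limits

For $b\in[0,1)$ define
$$(A_ba)(t)=(1-b)\sum_{j\ge1}b^{j-1}a(t-jh).$$
This operator has norm at most one on $L^2(\mathbb R)$. Both it and its adjoint converge strongly to the identity as $h\to0$, so it preserves weak and strong limits. The same is true of translation by $h$.

Unroll the velocity recursion and (1). Since $u_0=O(1/h)$, the initial data and all terms older than $\sqrt h$ units of time contribute $o(1)$. In the remaining terms, $H_j=H(t)+o(1)$. Hence, uniformly near $I$,
$$v^h=A_\rho d^h+o(1),\qquad u^h(t)=-H(t)(A_\beta A_\rho d^h)(t+h)+o(1).\tag{9}$$
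In particular $u^h$ is bounded there, so $m^h$ and $c^h$ converge uniformly to $\nabla f(\theta(t))$.

Put $p_k=(u_k-\rho u_{k-1})/\eta$. The identity $(A_\rho a)(t+h)-\rho(A_\rho a)(t)=\eta a(t)$ gives
$$p^h=-HA_\beta d^h+o(1).\tag{10}$$

The derivative of the interpolated parameter curve is $-v^h(\cdot+h)$. Every weak cluster point of $d^h$ therefore equals $d$. By (9) and (10), both $u^h$ and $p^h$ converge weakly in $L^2(I)$ to
$$w=-Hd.$$
Pass to a subsequence on which also $s^h\rightharpoonup\bar s$, $e^h\rightharpoonup e$ and $\|u^h\|\rightharpoonup r$. Almost everywhere on $I$,
$$d=\bar s+\lambda e,\qquad \|e\|\le1,\qquad r\ge\|w\|.$$

### A.2 Two Correlation Bounds

Let $\varphi\ge0$ be continuous with support in $I$, and put $\xi^h=d^h-d$. We first show that
$$\int\varphi\langle p^h,d^h\rangle\le\int\varphi\langle w,d\rangle+\int\varphi\chi\|\xi^h\|^2+o(1).\tag{11}$$
Weak convergence, (10) and $A_\beta d\to d$ give
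$$\int\varphi\big(\langle p^h,d^h\rangle-\langle w,d\rangle\big)=\int\varphi\langle p^h-w,\xi^h\rangle+o(1)=-\int\varphi\langle HA_\beta\xi^h,\xi^h\rangle+o(1).$$

Split $H=H_+-H_-$ into positive and negative parts, and let $M_\pm=(\varphi H_\pm)^{1/2}$. These matrix functions have a common bounded modulus of continuity $\varpi$. Thus
$$\|M_\pm A_\beta-A_\beta M_\pm\|_{L^2\to L^2}\le(1-\beta)\sum_{j\ge1}\beta^{j-1}\varpi(jh)\to0.$$
Consequently,
$$-\int\varphi\langle HA_\beta\xi^h,\xi^h\rangle=-\langle A_\beta M_+\xi^h,M_+\xi^h\rangle_{L^2}+\langle A_\beta M_-\xi^h,M_-\xi^h\rangle_{L^2}+o(1).$$
The Fourier multiplier of $A_\beta$ is $(1-\beta)/(z-\beta)$ with $|z|=1$. It runs over the circle with diameter $[-q,1]$. By Plancherel's theorem, the right side is at most
$$\int\varphi\,\langle(qH_++H_-)\xi^h,\xi^h\rangle+o(1).$$
Since $\|qH_++H_-\|=\chi$, this proves (11).

For the second bound, put $\epsilon'=(1-\beta)\epsilon/h=o(1)$. Then
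$$u_k=(\|u_k\|+\epsilon')e_k,\qquad \|e_k\|\le1.\tag{12}$$
It follows that $\eta\langle p_k,e_k\rangle\ge\|u_k\|-\epsilon'-\rho\|u_{k-1}\|$. Integrating gives
$$\liminf\int\varphi\langle p^h,e^h\rangle\ge\int\varphi r.\tag{13}$$

### A.3 The Gap Bound

The positive times at which $\theta(t)$ is regular form an open set. Take $I$ inside it. Then $s^h\to s$ uniformly near $I$, so $d=s+\lambda e\in\mathcal B$ and
$$\|\xi^h\|^2\le\lambda^2\big(1-2\langle e^h,e\rangle+\|e\|^2\big)+o(1).$$
Insert this bound and (13) into (11). Since $\varphi$ is arbitrary,
$$r-\langle w,e\rangle\le\lambda\chi(1-\|e\|^2)\quad\text{almost everywhere on }I.\tag{14}$$
The left side of (6) equals $\lambda(\|w\|-\langle w,e\rangle)$. As $r\ge\|w\|$, (14) proves (6).

### A.4 The Exact Flow

At a time satisfying (W2), take $x=d^\star$ in (6). Using (4) and $H\succeq-\chi I$, we obtain
$$\Big(\frac\nu2-\chi\Big)\big(\|d-d^\star\|^2+\lambda^2-\|d-s\|^2\big)\le0.$$
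Hence $d=d^\star$.

For (W1), let $r_0(t)=\min_{x\in\mathcal B}\|Hx\|$. The average $(A_\beta A_\rho d^h)(t+h)$ lies within $o(1)$ of the convex set $\mathcal B$. So (9) gives $\|u^h\|\ge r_0-o(1)$ uniformly on $I$. By (12),
$$\|u^h\|-\langle u^h,e\rangle=\|u^h\|\big(1-\langle e^h,e\rangle\big)+o(1)\ge r_0\big(1-\langle e^h,e\rangle\big)-o(1).$$
Taking weak limits yields
$$r-\langle w,e\rangle\ge r_0(1-\|e\|^2).$$
Where $r_0>\lambda\chi$, comparison with (14) forces $\|e\|=1$. Then (14) gives $\|w\|\le\langle w,e\rangle$, so $w=\|w\|e$. Therefore $Hd=\nu(s-d)$ with $\nu=\|Hd\|/\lambda>\chi$. Thus $(d,\nu)$ satisfies (3), and $d=d^\star$.

We record a consequence for Appendix B. If the curve lies in $\mathcal W$ on an open interval, then $\|e\|=1$ there, so $e^h\to e$ strongly in $L^2_{\rm loc}$. By (9), on that interval,
$$(u^h,v^h)\to z^\star(\theta(\cdot))\quad\text{in }L^2_{\rm loc}.\tag{15}$$

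### A.5 Switching Surfaces

Now $I$ is arbitrary and $\eta=1$, so $p^h=u^h$. Pass to the limit in $K(y)\ge K(c^h)+\langle s^h,y-c^h\rangle$ for a countable dense set of $y$. This gives $\bar s\in\partial K(\nabla f(\theta))$ almost everywhere, and hence $d\in\mathcal B_K$.

The number $\langle s_k,\Delta_k\rangle$ is a subgradient of the convex function $\tau\mapsto K(m_k+\tau\Delta_k)$ at $1-\beta_1\ge1-\beta$. It is therefore at least the secant slope on $[0,1-\beta]$. Equivalently,
$$\langle s_k,u_k\rangle\ge\frac{K(m_{k+1})-K(m_k)}h.$$
The use of $K(m_k)$ as a storage function follows [6].

The right side is bounded on $I$ and converges weakly to $\frac d{dt}K(g(t))$, where $g(t)=\nabla f(\theta(t))$. For any $s'\in\partial K(g(t))$, the function $\tau\mapsto K(g(\tau))-\langle s',g(\tau)\rangle$ is minimal at $t$. So for almost every $t$ we have $\frac d{dt}K(g(t))=\langle s',w\rangle$, simultaneously for all such $s'$.

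Finally, $\|\xi^h\|^2\le D^2-2\langle d^h,d\rangle+\|d\|^2$. Combining these facts with (11) and (13) gives
$$\langle w,s'\rangle+\lambda\|w\|-\langle w,d\rangle\le\chi(D^2-\|d\|^2),$$
which is (7). ∎

## Appendix B: Proof of Theorem 4.3

### B.1 The Threshold

At $u=-Hd^\star$ we have $\|u\|=\lambda\nu$, so the derivative of $\lambda u/\|u\|$ is $P/\nu$. The Jacobian of (2) is
$$J=\begin{pmatrix}\beta I-(1-\beta)\eta HP/\nu&-(1-\beta)\rho H\\ \eta P/\nu&\rho I\end{pmatrix}.$$
The matrices $HP$ and $PHP$ have the same eigenvalues $\sigma_i$. A block determinant gives
$$\det(zI-J)=\prod_i\Big[(z-\beta)(z-\rho)+z(1-\beta)\eta\frac{\sigma_i}\nu\Big].$$
Each factor is a real monic quadratic with constant term $\beta\rho\in[0,1)$. Its roots lie in the open unit disk exactly when it is positive at $z=1$ and $z=-1$.

The value at $1$ is $(1-\beta)\eta(1+\sigma_i/\nu)$. This is positive because $PHP+\nu I=P(H+\nu I)P+\nu(I-P)\succ0$. The value at $-1$ is $(1-\beta)\eta(\Gamma-\sigma_i/\nu)$. If it is negative, there is a root below $-1$. This proves the threshold.

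### B.2 Capture

Choose $k_1=O(\log(1/h))$ with $\beta^{k_1}\|u_0\|\le1$. By (1), $z_k=(u_k,v_k)$ is bounded for $k_1\le k\le T/h$, uniformly in $h$.

We claim that for every $\delta>0$ there is an $N$ such that, for all small $h$, some $k_2\in[k_1,k_1+N]$ satisfies $\|z_{k_2}-z^\star(\theta_0)\|<\delta$.

Suppose not. A diagonal subsequence then gives limits $(\bar u_j,\bar v_j,\bar e_j)$ of $(u_{k_1+j},v_{k_1+j},e_{k_1+j})$ such that $\bar z_j=(\bar u_j,\bar v_j)$ satisfies
$$\|\bar z_j-z^\star(\theta_0)\|\ge\delta\quad\text{for all }j\ge0.$$
Since $\theta_{k_1+j}\to\theta_0$, these limits obey (2) with $H,s$ frozen at $\theta_0$ and $\bar e_j$ in place of $u/\|u\|$. Moreover $\bar u_j=\|\bar u_j\|\bar e_j$ and $\|\bar e_j\|\le1$.

For every step size $h'$, this same sequence is produced by Algorithm 1 on the objective $\frac12\theta^\top H\theta$ with constant field $S\equiv s$. The required initial data are $(0,-h'\bar u_0/(1-\beta),\bar v_0)$. For that problem every point lies in the window. By (15),
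$$\int_1^2\|\bar z_{\lfloor t/h'\rfloor}-z^\star(\theta_0)\|^2\,dt\to0$$
along a sequence $h'\to0$. This contradiction proves the claim.

### B.3 Tracking

The multiplier $\nu$ solves $\|H(H+\nu I)^{-1}s\|^2=\lambda^2$. The $\nu$ derivative of the left side is $-2\langle Hs,(H+\nu I)^{-3}Hs\rangle<0$. By the implicit function theorem, $\mathcal U$ is open and $\nu,d^\star,z^\star,J$ are locally Lipschitz.

Take a compact neighborhood $\mathcal N\subset\mathcal U$ of $\vartheta([0,T])$ on which $\ell<\Gamma\nu$. The solution $Q(\theta)\succeq I$ of $Q-J^\top QJ=I$ is Lipschitz on $\mathcal N$. In the norms $|\zeta|_\theta=(\zeta^\top Q(\theta)\zeta)^{1/2}$, there is an $a\in(0,\frac12)$ with $|J\zeta|_\theta\le(1-2a)|\zeta|_\theta$ on $\mathcal N$.

Put $\zeta_k=z_k-z^\star(\theta_k)$. While the parameters remain in $\mathcal N$ and $\zeta_k$ is small, we have $c_k=g_k+O(h)$ and $H_k=H(\theta_k)+O(h)$. Also $\|u_k\|$ is bounded away from zero. Taylor expansion gives
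$$\zeta_{k+1}=J(\theta_k)\zeta_k+O(\|\zeta_k\|^2+h).$$
Hence there is a $\delta_0>0$ such that, for small $h$,
$$|\zeta_k|_{\theta_k}\le\delta_0\quad\Longrightarrow\quad|\zeta_{k+1}|_{\theta_{k+1}}\le(1-a)|\zeta_k|_{\theta_k}+O(h)\le\delta_0.$$

Section B.2 supplies an entry time $k_2=O(\log(1/h))$. From then until the first exit from $\mathcal N$,
$$\|\zeta_k\|=O\big((1-a)^{k-k_2}+h\big),\qquad \theta_{k+1}=\theta_k-hd^\star(\theta_k)+O\big(h(1-a)^{k-k_2}+h^2\big).$$
The position error up to step $k_2$ is $O(hk_2)$, and the subsequent Euler defects sum to $O(h)$. The discrete Gronwall inequality gives $\|\theta_k-\vartheta(kh)\|=O(h\log(1/h))$. For small $h$ this rules out an exit before time $T$, and both estimates follow. ∎

## Appendix C: Proof of Theorem 5.1

Away from the minimizer, $\|s\|=1$ and (8) holds. Theorem 4.2 therefore gives (5).

**Alignment.** From $\|d^\star-s\|=\lambda$ we get
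$$2\langle d^\star,s\rangle=\|d^\star\|^2+1-\lambda^2\ge2\|d^\star\|\sqrt{1-\lambda^2}.$$
Since $Hd^\star=\nu(s-d^\star)$ and $H\succ0$,
$$\langle Hd^\star,s\rangle=\langle Hd^\star,d^\star\rangle+\lambda\|Hd^\star\|\ge\lambda\|Hd^\star\|.$$

**Newton path.** As $\dot g=-Hd^\star$, the last inequality gives
$$\frac d{dt}\|g\|\le-\lambda\|\dot g\|\le-\lambda\mu(1-\lambda).$$
This proves finite arrival and the length bound.

Let $y$ be the point of the segment $[0,g(0)]$ nearest to $g(t)$, at distance $b$. The projection inequality and the triangle inequality in $\mathbb R^2$ give
$$\frac{\|g(0)\|}\lambda\ge\|g(t)\|+\|g(t)-g(0)\|\ge\sqrt{b^2+\|y\|^2}+\sqrt{b^2+\|y-g(0)\|^2}\ge\sqrt{4b^2+\|g(0)\|^2}.$$
Solving for $b$ gives the stated distance.

**Optimality.** We use a widely separated spectrum, as in [18]. Let $H=\operatorname{diag}(R,R^2,\dots,R^n)$ with $R>1$, and let $g=n^{-1/2}(1,\dots,1)$. Given $d\ne0$, choose a coordinate $j$ maximizing $R^{j/2}|d_j|$. Then
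$$|d_i|\le R^{-1/2}\|d\|\quad(i>j),\qquad |(Hd)_i|\le R^{-1/2}\|Hd\|\quad(i<j).$$
Cauchy–Schwarz on the remaining coordinates gives
$$|\cos\angle(d,g)|\le\sqrt{\frac jn}+\sqrt{\frac nR},\qquad|\cos\angle(Hd,g)|\le\sqrt{\frac{n-j+1}n}+\sqrt{\frac nR}.$$
The sum of squares is at most $1+1/n+4\sqrt{n/R}+2n/R$. Take $n$ large and then $R$ large. ∎

For the comparison at $\lambda=0$, use the same $H$ and $g$. After a time change, the gradient curve has coordinates $n^{-1/2}e^{-R^i\tau}$. Sample it at $\tau=R^{-j-1/2}$ for $j=n,\dots,0$. As $R\to\infty$, each of the $n$ consecutive distances tends to $n^{-1/2}$. The length is at most $\|g\|_1=\sqrt n$, so it tends to $\sqrt n$.

## Appendix D: Proofs for the Diagnostics

### D.1 Proof of Proposition 6.1

Any prescribed $u_0$ is realized by $m_0=g_0-hu_0/(1-\beta)$, which satisfies Assumption 3.1.

**(a)** Let $a=(1,1)/\sqrt2$ and $b=(1,-1)/\sqrt2$. Take $H=\mu aa^\top+Lbb^\top$, $f=\frac12\theta^\top H\theta$ and $\theta_0=a$. While $c_k$ stays in the positive quadrant, $s_k=s=\sqrt2a$. Here
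$$d^\star=(\sqrt2-\lambda)a,\qquad \min_{x\in\mathcal B}\|Hx\|=\mu(\sqrt2-\lambda),\qquad\chi=qL.$$
The strict reverse of (8) says exactly that
$$\alpha=\frac{\sqrt2\,\mu}{\lambda(\mu+qL)}<1.$$
Set
$$e_k=-\alpha a+(-1)^k\sqrt{1-\alpha^2}\,b,\qquad u_k=\lambda qL\,e_k.$$
The $a$ component of (1) reads $\lambda qL\alpha=\mu(\sqrt2-\lambda\alpha)$. The $b$ component reads $(1+\beta)q=1-\beta$. Both hold, so for small $h$ this is a run of the algorithm on a fixed initial time interval.

Its limit has $d=(\sqrt2-\lambda\alpha)a\ne d^\star$. Taking $\lambda<1/\sqrt2$ and $L/\mu$ just above the threshold in (8) makes $\min_{\mathcal B}\|Hx\|/(\lambda\chi)$ arbitrarily close to $1$.

**(b)** Take $f=-\theta^2/2$, $\theta_0=-1$ and $\lambda>1$. Then $s=\chi=1$, $d^\star=1+\lambda$ and $\nu=1+1/\lambda$. The constant sequence $u_k=v_k=1-\lambda$, $e_k=-1$ solves the recursions on an initial time interval. Its limit has $d=1-\lambda\ne d^\star$, while $\nu/\chi\to2$ as $\lambda\downarrow1$. ∎

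### D.2 Proof of Proposition 6.2

Prescribe the periodic signs $(e_0,e_1,e_2)=(1,-1,-1)$. The recursion becomes
$$v_{k+1}=\rho v_k+\eta\Big[S\Big(\theta_k-\frac{h\beta_1u_k}{1-\beta}\Big)+\lambda e_k\Big],\quad u_{k+1}=\beta u_k-(1-\beta)v_{k+1},\quad\theta_{k+1}=\theta_k-hv_{k+1}.$$
An orbit of period three solves the smooth equations $u_3=u_0$, $v_3=v_0$ and $v_1+v_2+v_3=0$.

At $h=0$ these equations are affine in $(S(\theta_0),u_0,v_0)$. The first two determine $u_0,v_0$ uniquely from $S(\theta_0)$, and the third then reads $3S(\theta_0)=\lambda$. Put $\bar\theta=\gamma^{-1}\operatorname{artanh}(\lambda/3)$. Since $a=S'(\bar\theta)>0$, the implicit function theorem gives a solution for small $h$, with $\theta_k=\bar\theta+O(h)$.

Next we check the prescribed signs. Put $A=\beta+\rho$, $B=\beta\rho$ and $\omega=e^{2\pi i/3}$. At $h=0$ we have $d_k=\frac{4\lambda}3\operatorname{Re}\omega^k$ and
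$$u_{k+1}-Au_k+Bu_{k-1}=-(1-\beta)\eta d_k.$$
Thus $u_k$ is a fixed positive multiple of $\operatorname{Re}[\omega^k/(A-\omega-B\bar\omega)]$. Equivalently, $(u_0,u_1,u_2)$ is a positive multiple of
$$(1+2A+B,\ \ B-A-2,\ \ 1-A-2B).$$
Since $A+2B>1$, the signs are strictly $(+,-,-)$. They persist for small $h$, so the prescribed recursion agrees with Algorithm 1 near the orbit.

Finally, at $h=0$ each one step Jacobian in $(\theta,u,v)$ has eigenvalues $1,\beta,\rho$. The simple eigenvalue $1$ has left eigenvector $(1,0,0)$ and right eigenvector $(1,-a,a)^\top$. For small $h$, the first row of each Jacobian is
$$(1,0,0)-h(\eta a,0,\rho)+O(h^2).$$
The corresponding eigenvalue of the three step map is therefore $1-3ah+O(h^2)$. The other two tend to $\beta^3$ and $\rho^3$. All three lie in the open unit disk for small $h>0$, so the orbit is locally attracting. ∎
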